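# Tight Conditional Bounds for k-Medians in Trees with One Extra Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $k$, the $k$-median problem in trees can be solved in time $O(n\,\mathrm{polylog}(n))$. We study how far this bound extends. Assuming a weak form of the hyperclique hypothesis, we show that for every $\varepsilon>0$ there is a constant $k$ for which time $O(n^{2-\varepsilon})$ is impossible in trees with one extra edge, even if all weights and lengths are 1. For graphs that become forests after deleting a fixed number $f\ge1$ of nodes, we exclude time $O(n^{f+1-\varepsilon})$ in the same sense, and we give an $O(n^{f+1}\mathrm{polylog}(n))$ algorithm for every fixed $k$. With no assumption, we show that one extra edge can give the cost function for two facilities $\Omega(n^2)$ linear pieces.

## 1 Introduction

An instance of the *$k$-median problem* is a connected graph $G$ with $n$ nodes, non-negative node weights $w_x$ and non-negative edge lengths. Let $d_{xy}$ be the distance between $x$ and $y$. A set $F$ of *facilities* has cost $\sum_x w_x\min_{y\in F}d_{xy}$, and we want to compute $cost_k(G)$, the least cost of a set of at most $k$ facilities. All our graphs are undirected. An instance is *unweighted* if all weights and lengths are 1.

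**Trees.** The problem can be solved in time $O(kn)$ in paths [10] and $O(kn^2)$ in trees [18], and in time $O(n\log n)$ in trees when $k=2$ [9]. Benkoczi, Bhattacharya, Chrobak, Larmore and Rytter [4] obtained time $O(n\,\mathrm{polylog}(n))$ for fixed $k$ in directed trees and in balanced trees, and for $k=3$ in all trees. Their method treats the cost of a subtree as a function of the distance to an outside facility, and relies on this function having nearly linearly many pieces. Benkoczi and Bhattacharya [3] then reached time $O(n\log^{k+2}n)$ in all trees, for every fixed $k$.

**Graphs close to trees.** A *unicyclic* graph is a tree with one extra edge. Some edge of its cycle is not needed by an optimal solution, so [3] gives time $O(n^2\mathrm{polylog}(n))$ by trying each edge. Hatzl [11] solved the case $k=2$ in cactus graphs in time $O(n^2)$. In graphs of treewidth $t$, a folklore dynamic program takes time $n^{O(t)}$ (see [5]). Lower bounds with exponents that grow with $k$ were given for richer metrics, such as low-dimensional Euclidean spaces [6]. We know of no earlier evidence against a near-linear algorithm for unicyclic graphs and fixed $k$.

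**The assumption.** In the *$(\ell,h)$-hyperclique problem* we are given an $h$-uniform hypergraph on $N$ vertices, and we ask whether it has $\ell$ vertices all of whose $h$-subsets are edges.

*Weak Hyperclique Hypothesis (WHH).* For every $\delta>0$ there is an $h\ge2$ such that, for infinitely many $\ell$, the $(\ell,h)$-hyperclique problem cannot be solved in time $O(N^{(1-\delta)\ell})$.

The original hypothesis [13] asserted a bound of $N^{\ell-o(1)}$ for $\ell>h\ge3$. It was reported refuted in 2026, along with the 3SUM, APSP and exponential time hypotheses (see [2, 19]). WHH asks much less, since it is consistent with running times $N^{\ell-o(\ell)}$. We know of no algorithm that contradicts it. Savings of a constant fraction of the exponent were studied in [1]. Our reductions are deterministic, run on the word RAM, and do not themselves use any assumption.

**Our results.** We prove the following.

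(i) Under WHH, for every $\varepsilon>0$ there is a constant $k$ such that $k$-medians in unweighted unicyclic graphs cannot be computed in time $O(n^{2-\varepsilon})$ (Theorem 2). With node weights, this holds already for *tadpoles*, that is, cycles with one pendant path.

(ii) For each fixed $f\ge1$, the same holds with exponent $f+1-\varepsilon$ for unweighted graphs that become forests after deleting $f$ nodes (Theorem 5). For fixed $f$ and $k$ we give an algorithm with running time $O(n^{f+1}\mathrm{polylog}(n))$ (Theorem 6).

(iii) Under WHH, for every $\varepsilon>0$ there is a constant $k$ such that the optimal cost of a path cannot be maintained through $n$ weight changes in total time $O(n^{2-\varepsilon})$ (Theorem 3).

(iv) Unconditionally, the cost function of a rooted cycle with two facilities can have $\Omega(n^2)$ pieces (Theorem 4).

The exponents in (i)–(iii) are tight in the limit of large constant $k$. We do not determine the exponent for an individual $k$.

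**Our approach.** We confine each facility to its own path. Customers on that path contribute a convex function of the facility's position. Customers halfway between two paths contribute a concave function of the sum or difference of two positions. Together they can express a quadratic form, with small penalties on forbidden positions.

The main observation is that on a tadpole this form can be positive semidefinite with a two-dimensional kernel, and that the kernel can be prescribed almost freely. There are then nearly $n^2$ competing placements, and each facility tests its own linear combination of the two free parameters. Such tests can verify a hyperclique. Detection of arithmetic progressions, a similar two-parameter search, is used as a source of hardness in [7, 8].

## 2 Zones and Links

Write $[\pm R]=\{-R,\dots,R\}$ for an integer $R\geq1$, and $\Delta^2\varphi(t)=\varphi(t+1)-2\varphi(t)+\varphi(t-1)$.

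A *pattern* is a connected loopless multigraph $H$ on $\{1,\dots,k\}$, with $k\ge2$ and at most $k^2$ edges, together with a sign $\sigma_{ie}=\pm1$ for each edge $e$ and each endpoint $i$ of $e$. For $x\in\mathbb Z^k$ and $e=ij$ with $i<j$, put $x_e=\sigma_{ie}x_i-\sigma_{je}x_j$.

Let $L=3kR$. The graph $G(H,R)$ has unit lengths and two kinds of parts.

*Zones:* For each $i$ there is a path $Z_i$ with nodes at positions $-2R,\dots,2R$. Its *ends* are $z_i^-$ and $z_i^+$.

*Links:* For each edge $e=ij$ with $i<j$ there is a path of length $2L$ from $z_i^{\sigma_{ie}}$ to $z_j^{\sigma_{je}}$. Its nodes have positions $-L,\dots,L$, in this order.

A placement is *standard* if it has one facility in each zone. Since $4R<2L$, every zone is then served by its own facility. For $x\in[\pm R]^k$, let $F_x$ be the standard placement that uses position $2x_i$ in $Z_i$. The distance to $F_x$ from position $z$ of link $e=ij$ is

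$$2R+L+\min\{z-2\sigma_{ie}x_i,\,-z-2\sigma_{je}x_j\}=2R+L-\sigma_{ie}x_i-\sigma_{je}x_j-|z-x_e|.\tag{1}$$

**Lemma 1.** *Let $\varphi_i:[\pm R]\to\mathbb Z$ and $\psi_e:[\pm2R]\to\mathbb Z$ have second differences at least 2, and first differences at most $B$ in absolute value. Put*
$$\Phi(x)=\sum_i\varphi_i(x_i)-\sum_e\psi_e(x_e),\qquad x\in[\pm R]^k.$$
*With $k^{O(1)}R$ arithmetic operations we can compute an integer $c$ and positive integer weights on $G=G(H,R)$, of total $k^{O(1)}(B+R)$, such that*
$$c+4\min\Phi-k\ \le\ cost_k(G)\ \le\ c+4\min\Phi.$$

*Proof.* For $|t|<R$, give position $2t$ of $Z_i$ weight $\Delta^2\varphi_i(t)-1$. For $|z|<2R$, give position $z$ of link $e$ weight $2\Delta^2\psi_e(z)$. Give weight 1 to all other nodes except the ends of the zones. The total so far is $W_0=k^{O(1)}(B+R)$.

Consider the cost of $Z_i$ under $F_x$ as a function of $x_i$. Its second difference at $t$ receives $4(\Delta^2\varphi_i(t)-1)$ from position $2t$, and 2 from each of the positions $2t\pm1$. So this cost is $4\varphi_i(x_i)$ plus an affine function. Likewise, by (1), the cost of link $e$ is $-4\psi_e(x_e)$ plus an affine function. Thus $F_x$ costs
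$$4\Phi(x)+\sum_i\lambda_ix_i+c_0.$$
The parity of a node's distance to $F_x$ does not depend on $x$, so each $\lambda_i$ is an even integer. Changing $x_i$ by 1 shows that $|\lambda_i|\le2W_0+4(k^2+1)B$.

Put weight $|\lambda_i|/2$ on $z_i^+$ if $\lambda_i>0$, and on $z_i^-$ otherwise. This cancels the term $\lambda_ix_i$. Let $W$ be the total weight at this point. Finally, add a *base weight* $U=3W$ to both ends of every zone. (Any larger $U$ also works.) The base weights cost exactly $4kRU$ in every standard placement. Hence $F_x$ costs $c+4\Phi(x)$ for a constant $c$, which proves the upper bound. The numbers $\lambda_i$ and $c$ are found by evaluating $k+1$ placements.

We next show that every optimal placement $F$ is standard. A standard placement costs at most $4kRU+(L+4R)W<6kRU$. Call the nodes at distance less than $L$ from $Z_i$ its *territory*. The territories are disjoint. If one of them contains no facility, then $F$ costs at least $2LU=6kRU$. So each contains exactly one facility, say at distance $t_i$ from $Z_i$.

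If $t_i=0$, the base weights of $Z_i$ cost $4RU$. If $t_i>0$, the facility lies on a link attached to one end of $Z_i$. That end is at distance $t_i$ from $F$, and the other end is at distance at least $4R$. With $t=\max_it_i$, the base weights therefore cost at least $4kRU+tU$. Moving every facility to the nearest node of its zone saves at least $tU$ on the base weights and loses at most $tW$ on the rest. Hence $t=0$.

Suppose finally that a facility is at an odd position $p$, and let it range over $p-1,p,p+1$. For every node other than $p$, the distance to the nearest facility is concave on these three positions. Node $p$ has weight 1. So one of the two even positions increases the cost by at most 1. After at most $k$ such moves we reach some $F_x$, which proves the lower bound. ∎

**Lemma 2.** *Let $G$ have unit lengths, positive integer weights and at least $k$ nodes. Let $G'$ be the unweighted graph obtained by attaching $w_x-1$ new leaves to each node $x$. Then $cost_k(G')=cost_k(G)+\sum_x(w_x-1)$.*

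*Proof.* The two costs of any $F\subseteq G$ differ by exactly this sum. Suppose that a placement in $G'$ uses a new leaf. Move that facility to the leaf's neighbor if the neighbor is free, and otherwise to any free node of $G$. The leaf loses 1, the new location gains at least 1, and no other node loses. So some optimal placement lies in $G$. ∎

A symmetric rational $k\times k$ matrix $A$ *fits* a pattern $H$ without parallel edges if $A_{ij}\sigma_{ie}\sigma_{je}>0$ for every edge $e=ij$, and all other off-diagonal entries are zero. It is *$K$-bounded*, for an integer $K$, if all $|A_{ij}|\le K$ and each row has a common denominator at most $K$.

**Lemma 3.** *Let $A$ be a positive semidefinite $K$-bounded matrix that fits $H$, and let $X_1,\dots,X_k\subseteq[\pm R]$. In time $(kK)^{O(1)}R$ we can compute a threshold $\theta$ and positive integer weights on $G=G(H,R)$, of total $(kK)^{O(1)}R$, such that $cost_k(G)\le\theta$ if and only if $Ax=0$ for some $x\in X_1\times\dots\times X_k$.*

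*Proof.* Put $b_e=|A_{ij}|$ for $e=ij$, and $a_i=A_{ii}+\sum_{e\ni i}b_e$. These numbers are at least $1/K$, and
$$x^TAx=\sum_ia_ix_i^2-\sum_eb_ex_e^2.$$
If $x$ is integral and $Ax\neq0$, then $|(Ax)_i|\ge1/K$ for some $i$. The Cauchy–Schwarz inequality gives $(Ax)_i^2\le A_{ii}\,x^TAx$, so $x^TAx\ge K^{-3}$.

Let $M=8k^2K^3$ and, with brackets denoting an indicator, define
$$\varphi_i(t)=\lfloor Ma_it^2\rfloor+4k^2[t\notin X_i],\qquad \psi_e(t)=\lfloor Mb_et^2\rfloor.$$
The second differences are at least $2M/K-2-8k^2\ge2$, and the first differences are bounded by $(kK)^{O(1)}R$. Moreover,
$$\bigl|\,\Phi(x)-Mx^TAx-4k^2\,|\{i:x_i\notin X_i\}|\,\bigr|\le k^2.\tag{2}$$
So $\min\Phi\le k^2$ if the required $x$ exists, and $\min\Phi\ge3k^2$ otherwise. Apply Lemma 1 and take $\theta=c+4k^2$. ∎

## 3 One Extra Edge

The *tadpole pattern* has an edge $\{i,i+1\}$ for each $1\le i<k$, with sign $+$ at $i$ and $-$ at $i+1$. It has one more edge $\{1,k\}$, with sign $+$ at both endpoints. In the resulting graph, $Z_2,\dots,Z_k$ lie on a cycle and both links of $Z_1$ are attached at $z_1^+$. So the graph is a tadpole whose pendant path is $Z_1$.

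**Two facilities.** The effect of the extra edge is easiest to see when $k=2$.

**Theorem 1.** *Given integer arrays $a,b$ indexed by $[\pm R]$ and $a',b'$ indexed by $[\pm2R]$, computing*
$$\min_{x,y\in[\pm R]}\{a(x)+b(y)+a'(x+y)+b'(x-y)\}$$
*reduces, with $O(R)$ arithmetic operations, to the 2-median problem in a tadpole with $O(R)$ nodes and unit lengths.*

*Proof.* Let $M$ be an integer larger than twice the absolute value of every entry. The two edges of the pattern have $x_e=x_1+x_2$ and $x_{e'}=x_1-x_2$. Apply Lemma 1 with
$$\varphi_1=2Mt^2+a,\quad\varphi_2=2Mt^2+b,\quad\psi_e=Mt^2-a',\quad\psi_{e'}=Mt^2-b'.$$
The quadratic terms cancel, so the required minimum is $\min\Phi=\lceil(cost_2(G)-c)/4\rceil$. ∎

With $b'=0$, this tests whether $-a'$ is a lower bound on the $(\min,+)$-convolution of $a$ and $b$. That can now be done in truly subquadratic time for polynomially bounded entries [2], but we know of no near-linear algorithm.

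**Prescribing the kernel.** With more facilities we can prescribe the linear combinations. The matrix below is a discrete Hill operator all of whose solutions are antiperiodic. Such operators are classical (see [14]), as is the sum-of-squares identity in the proof.

**Lemma 4.** *Let $k\ge3$, and let $v_1,\dots,v_k\in\{0,\dots,V\}^2$ be pairwise linearly independent and in counterclockwise order. There is a positive semidefinite $V^4$-bounded matrix $A$ that fits the tadpole pattern and has kernel*
$$\{(\langle v_1,\xi\rangle,\dots,\langle v_k,\xi\rangle):\xi\in\mathbb R^2\}.$$

*Proof.* Put $v_0=-v_k$ and $v_{k+1}=-v_1$, and extend every $x\in\mathbb R^k$ in the same way. Let $D_i=\det(v_i,v_{i+1})$ and $E_i=\det(v_{i-1},v_{i+1})$. Then $1\le D_i\le V^2$, $D_0=D_k$ and $|E_i|\le V^2$. Define $A$ by
$$(Ax)_i=\frac{E_ix_i}{D_{i-1}D_i}-\frac{x_{i-1}}{D_{i-1}}-\frac{x_{i+1}}{D_i}.$$
This matrix is symmetric and $V^4$-bounded. It fits the pattern, because $A_{i,i+1}=-1/D_i$ and $A_{1k}=1/D_k$. The identity $D_iv_{i-1}+D_{i-1}v_{i+1}=E_iv_i$ shows that the kernel contains the stated plane.

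In particular, the kernel contains the vector $y$ with $y_i=\det(v_1,v_i)$. Here $y_1=y_{k+1}=0$ and $y_2,\dots,y_k>0$. For every $x$ with $x_1=0$ we have
$$x^TAx=\sum_{i=2}^{k-1}\frac{y_iy_{i+1}}{D_i}\left(\frac{x_i}{y_i}-\frac{x_{i+1}}{y_{i+1}}\right)^2.$$
Indeed, the mixed terms agree, and the coefficient of $x_i^2$ on the right is $(y_{i-1}/D_{i-1}+y_{i+1}/D_i)/y_i$, which equals $A_{ii}$ because $Ay=0$. The sum is non-negative and vanishes only on multiples of $y$. Any vector can be brought to the form $x_1=0$ by subtracting a vector of the stated plane. Both claims follow. ∎

**Encoding constraints.** A *constraint system* has variables with values in $\{0,\dots,N-1\}$ and $m\ge1$ constraints. Each constraint is a table of allowed values for a set of at most $h$ variables, called its *scope*. By merging constraints we may assume that the scopes are distinct. We use the standard encoding of assignments by residues, as in [17].

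**Lemma 5.** *Fix $r\ge2$. Consider a constraint system with $rq$ variables, where $[N,2N]$ contains at least $rq$ primes. Let $V=(2N)^h$ and $R=r(2N)^{q+h}$. In time $m(2N)^{q+O(h)}$ we can compute vectors $a_1,\dots,a_m\in\{1,\dots,V\}^r$ and sets $X'_1,\dots,X'_m\subseteq\{0,\dots,R\}$ such that the system is satisfiable if and only if some $\xi\in\{0,\dots,R\}^r$ has $\langle a_j,\xi\rangle\in X'_j$ for all $j$. If $r=2$, the vectors are pairwise linearly independent.*

*Proof.* Split the variables into $r$ groups of size $q$, and give each variable $u$ its own prime $p_u\in[N,2N]$. If $u$ is in group $i$, we read its value as $\xi_i\bmod p_u$. By the Chinese remainder theorem, every assignment arises from some $\xi$ with $0\le\xi_i<(2N)^q$.

Let $a_{ji}$ be the product of the primes of those variables in the scope of constraint $j$ that are *not* in group $i$. If $u$ is in this scope and in group $i$, then $p_u$ divides every coordinate of $a_j$ except $a_{ji}$. Therefore
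$$\xi_i\equiv a_{ji}^{-1}\langle a_j,\xi\rangle\pmod{p_u}.$$
So $\langle a_j,\xi\rangle$ determines the values of all variables in the scope. Let $X'_j$ consist of the integers in $\{0,\dots,R\}$ whose decoded values are less than $N$ and satisfy constraint $j$. This gives the equivalence, as variables outside all scopes can be set arbitrarily.

For $r=2$, the two coordinates of $a_j$ are coprime and their product determines the scope. Hence no two of the vectors are parallel. ∎

**Theorem 2.** *A constraint system as in Lemma 5, with $r=2$, reduces to the $(m+2)$-median problem in an unweighted unicyclic graph. The size of the graph and the time of the reduction are at most $(m+2)^{O(1)}(2N)^{q+O(h)}$. Consequently, for every $0<\varepsilon\le1$:*

(a) *Under WHH, there is a constant $k$ such that the $k$-median problem in unweighted unicyclic graphs cannot be solved in time $O(n^{2-\varepsilon})$.*

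(b) *If that problem can be solved in time $k^{O(1)}n^{2-\varepsilon}$, with $k$ part of the input, then satisfiability of CNF formulas with $\nu$ variables and $\nu^{O(1)}$ clauses of any width can be decided in time $2^{(1-\varepsilon/2)\nu+o(\nu)}$.*

*The same statements hold for tadpoles with unit lengths and polynomially bounded integer weights.*

*Proof.* Let $k=m+2$. List $(1,0)$, the vectors $a_j$ and $(0,1)$ counterclockwise as $v_1,\dots,v_k$, and take $A$ from Lemma 4. Let $X_1=X_k=\{0,\dots,R\}$, and let $X_i=X'_j$ when $v_i=a_j$. The kernel vector corresponding to $\xi$ has $x_1=\xi_1$ and $x_k=\xi_2$. So the kernel meets $X_1\times\dots\times X_k$ exactly when the system is satisfiable. Lemma 3 produces the tadpole, and Lemma 2 the unweighted graph.

(a) An instance of $(\ell,h)$-hyperclique is a constraint system with $\ell$ variables and $\binom\ell h$ constraints. Add a dummy variable if $\ell$ is odd. For large $N$ there are enough primes, and we obtain $k=\binom\ell h+2$ and $n=O(N^{\ell/2+Ch})$, where $C$ is an absolute constant. If time $O(n^{2-\varepsilon})$ sufficed for every $k$, we could detect hypercliques in time
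$$O\bigl(N^{(1-\varepsilon/2)\ell+2Ch}\bigr).$$
For every $h$ and all $\ell\ge8Ch/\varepsilon$ this is $O(N^{(1-\varepsilon/4)\ell})$, contrary to WHH.

(b) Let $h=\lceil\log_2^2\nu\rceil$. We first apply Schuler's width reduction [16]. While some clause has more than $h$ literals, choose $h$ of them and branch: either shorten the clause to these literals, or set them all to false. A branch has $\nu^{O(1)}$ steps, of which at most $\nu/h$ are of the second kind. So we obtain $2^{o(\nu)}$ formulas of width at most $h$.

In each formula, pack $h$ Boolean variables into one variable, so that $N=2^h$ and $q=\lceil\nu/(2h)\rceil$. There are enough primes for large $\nu$. The reduction gives $k=\nu^{O(1)}$ and $n\le2^{\nu/2+o(\nu)}$, and the claim follows. ∎

Part (b) gives evidence that does not depend on WHH. The status of CNF satisfiability with unbounded width is discussed in [12].

**Changing weights in a path.** The facility on the pendant path can be simulated by weight changes. This shows that, under WHH, the exponent obtained by recomputing with the $O(kn)$ algorithm of [10] cannot be lowered for all $k$ at once.

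**Theorem 3.** *Under WHH, for every $\varepsilon>0$ there is a constant $k$ for which the following cannot be done in time $O(n^{2-\varepsilon})$: given a weighted $n$-node path and a list of $n$ changes of single weights, report the optimal cost with $k$ facilities after each change.*

*Proof.* Take $A$ and $X_1,\dots,X_k$ from the proof of Theorem 2. We use $k-1$ facilities. Let $A'$ be $A$ without its first row and column. It fits the tadpole pattern without vertex 1, whose graph is a path. For $x=(t,x')$,
$$x^TAx=A_{11}t^2+2t(A_{12}x_2+A_{1k}x_k)+x'^TA'x'.$$
Form the functions of Lemma 3 for $A'$, using the original $k$ and $K$, and with $M$ multiplied by the denominator of the first row of $A$. For $t\in\{0,\dots,R\}$, add the integer linear terms $2MtA_{12}x_2$ and $2MtA_{1k}x_k$ to $\varphi_2$ and $\varphi_k$. Call the resulting function $\Phi_t$. Then $\Phi_t(x')+MA_{11}t^2$ satisfies (2). So the optimal cost of the path from Lemma 1 tells us whether the kernel contains an allowed vector with $x_1=t$.

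Choose one base weight $U$ that works for all $t$. Linear terms do not affect second differences, so only the weights of the four ends of $Z_2$ and $Z_k$ depend on $t$. These weights can be updated in constant time, and $c$ changes by $2R$ times their total change. Thus $4(R+1)\le n$ weight changes decide the constraint system. We conclude as in Theorem 2(a). ∎

**Cost functions.** For a graph with root $o$, let $Y^j(\alpha)$ be the optimal cost with $j$ facilities when an additional facility is available at distance $\alpha$ outside $o$. In trees this function has $O(n\,\mathrm{polylog}(n))$ pieces for fixed $j$. The directed version of this bound is Theorem 2 of [4], and the undirected version is derived in Section 4. One extra edge destroys it.

**Theorem 4.** *For every $R\ge1$ there is a weighted rooted cycle with $44R$ nodes and unit lengths for which $Y^2$ has at least $(2R+1)^2$ linear pieces.*

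*Proof.* Take two zones and $L=6R$. Add links from $o$ to $z_1^-$, from $z_1^+$ to $z_2^-$, and from $z_2^+$ to $o$. Let $\alpha=2R+2\beta$ with $0\le\beta\le1$. In (1), the outside facility acts as a facility with coordinate $-\beta$ and sign $+$ on the first link, and with coordinate $\beta$ and sign $-$ on the last. So the three links have arguments $x_1-\beta$, $x_1+x_2$ and $x_2+\beta$.

Put $\kappa=4^{R+1}$ and $\gamma=1/(\kappa2^{R+1})$. Use the link functions $2^{t+1}$, $2\gamma\kappa2^t$ and $\kappa2^t$, in this order, and the zone functions
$$\varphi_1(t)=\gamma4^t+2^{t+1},\qquad\varphi_2(t)=\gamma\kappa^24^t+\kappa2^t.$$
All five are convex. Assign weights as in Lemma 1, now allowing rational values, with two changes: $o$ and the odd zone positions get weight 0, and position $2t$ of $Z_i$ gets weight $\Delta^2\varphi_i(t)$.

The outside facility is farther than $2L$ from the zones, and $\alpha\le4R$. So the proof that optimal placements are standard is unchanged. Rounding to even positions now costs nothing. By (1), a link function at a fractional argument is evaluated by linear interpolation. The cost of $F_x$ is therefore
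$$c+c'\beta+4(\gamma s^2-\beta s),\qquad\text{where } s=\kappa2^{x_2}-2^{x_1},$$
with constants $c$ and $c'$. Since $2^{x_1}\le\kappa2^{x_2}/4$, the $(2R+1)^2$ values of $s$ are positive and distinct. Each is the unique minimizer at $\beta=2\gamma s\in(0,1)$, and so contributes its own piece. ∎

## 4 Extra Nodes

Let $\mathcal G_f$ be the class of connected graphs that become forests after deleting at most $f$ nodes. Unicyclic graphs belong to $\mathcal G_1$.

**Theorem 5.** *Under WHH, for every $f\ge1$ and $\varepsilon>0$ there is a constant $k$ such that the $k$-median problem in unweighted graphs from $\mathcal G_f$ cannot be solved in time $O(n^{f+1-\varepsilon})$.*

*Proof.* We may assume $\varepsilon\le1$. Apply Lemma 5 to a hyperclique instance, with $r=f+1$ and $q=\lceil\ell/r\rceil$. Let $k=r+m$, and let $A$ be the matrix of the form
$$\sum_{j=1}^m\Bigl(x_{r+j}-\sum_{i=1}^ra_{ji}x_i\Bigr)^2.$$
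It is positive semidefinite, integral and $mV^2$-bounded. It fits the pattern in which each of $1,\dots,r$ is adjacent to all other vertices, with sign $+$ at $1,\dots,r$ and sign $-$ elsewhere. Deleting $2,\dots,r$ from this pattern leaves a star. So deleting $z_2^+,\dots,z_r^+$ from its graph leaves a forest.

Apply Lemmas 3 and 2, with $X_i=\{0,\dots,R\}$ for $i\le r$ and $X_{r+j}=X'_j$. We obtain an equivalent unweighted instance in $\mathcal G_f$ with $n=O(N^{\ell/r+Ch})$, for an absolute constant $C$. Time $O(n^{r-\varepsilon})$ for every $k$ would then contradict WHH with $\delta=\varepsilon/(2r)$. ∎

The matching algorithm reduces the problem to trees with *penalties*. There, a node $x$ at distance $t$ from its facility pays $g_x(t)=w_x\min\{t,\pi_x\}$, where $\pi_x\in[0,\infty]$ is given. We extend the cost functions of [4] to this setting and, as in [3], use convex hulls to minimize over the location of a facility. Arithmetic operations have unit cost.

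**Lemma 6.** *For fixed $k$, the $k$-median problem in trees with penalties can be solved in time $O(n\,\mathrm{polylog}(n))$.*

The proof occupies the next four paragraphs.

**Decomposition.** Using zero weights and lengths, make the tree $T$ rooted and binary, with each right subtree at least as large as its left sibling. A *spine* is a maximal path of right links, and every path to the root meets $O(\log n)$ spines. Let $T_u$ be the subtree rooted at $u$, and let $\rho(u)$ be the last node of its spine. For a spine segment $S_{uv}$ from $u$ down to $v$, let $T_{uv}=T_u-T_{right(v)}$.

We use the spine decomposition $\mathsf{SD}(T)$ of [4, Section 2]. It is a tree whose $O(n)$ nodes $\langle u,v\rangle$ are spine segments. For $u\ne v$, the children of $\langle u,v\rangle$ are $\langle u,\mu\rangle$ and $\langle\eta,v\rangle$, where $\eta=right(\mu)$. The only child of $\langle u,u\rangle$ is the spine starting at $left(u)$, if that node exists. By [4, Lemma 3], the height is $O(\log n)$ and $\sum_{\langle u,v\rangle}|T_{uv}|=O(n\log n)$.

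**Recurrence equations.** A solution can be viewed as a partition into connected *closed* parts, each served by a facility inside it. In subproblems we also allow one connected *open* part, served from outside. Superscripts bound the number of closed parts. We define the following optimal costs.

- $C_u^i$ is the cost of $T_u$ with no open part. Thus $C_u^0=\infty$.
- $Q^i_{uv}(\alpha)$ is the cost of $T_{uv}$ when the open part contains $S_{uv}$ and its nodes $x$ pay $g_x(\alpha+d_{xu})$.
- $\bar Q^i_{uv}(\alpha)$ is the same with $g_x(\alpha+d_{xv})$.
- $P^i_{uv}(\alpha)$ is the cost of $T_u$ when the open part is empty or contains $u$, does not contain $v$, and pays $g_x(\alpha+d_{xu})$.

Put $Y_u=\min\{P_{u\rho(u)},Q_{u\rho(u)}\}$, and $Y=0$ for a missing child. Write $(X\oplus X')^i=\min_{a+b=i}(X^a+X'^b)$. For any split of $S_{uv}$ into $S_{u\mu}$ and $S_{\eta v}$,
$$\begin{aligned}
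Q_{uv}(\alpha)&=Q_{u\mu}(\alpha)\oplus Q_{\eta v}(\alpha+d_{u\eta}),\\
\bar Q_{uv}(\alpha)&=\bar Q_{u\mu}(\alpha+d_{\mu v})\oplus\bar Q_{\eta v}(\alpha),\\
P_{uv}(\alpha)&=\min\{P_{u\mu}(\alpha),\ Q_{u\mu}(\alpha)\oplus P_{\eta v}(\alpha+d_{u\eta})\}.
\end{aligned}$$
The two terms of the minimum correspond to $\mu$ lying outside or inside the open part. Also, $P_{uu}=C_u$ and $Q_{uu}(\alpha)=\bar Q_{uu}(\alpha)=g_u(\alpha)+Y_z(\alpha+d_{uz})$, where $z=left(u)$.

Apart from $P^0=\infty$, these functions are concave and piecewise linear. So a sum or minimum has at most as many pieces as its arguments together. Let $s_i$ be the larger of the number of pieces of $\bar Q^i$ and the combined number for $P^i$ and $Q^i$. Since $P^0=\infty$, the recurrences give, at each node of $\mathsf{SD}(T)$,
$$s_i\le3+\sum_{\text{children}}\Bigl(s_i+2\sum_{a<i}s_a\Bigr).$$
By induction on $i$, the sum of $s_i$ over any level is $O(n\log^in)$.

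**The algorithm for penalties.** In stage $j=1,\dots,k$ we know all $C^i_u$ for $i<j$, and we compute all $C_u^j$. First we build the functions with superscripts below $j$ at all nodes of $\mathsf{SD}(T)$, bottom-up, by merging sorted lists of pieces. Every spine segment splits into $O(\log n)$ segments of $\mathsf{SD}(T)$. So these functions can now be evaluated at a given point, for any segment, in polylogarithmic time.

For $y\in T_u$ and $i<j$, let $\Gamma_u^i(y)$ be the optimal cost of $T_u$ when the part containing $u$ has its facility at $y$ and there are at most $i$ other parts. Then $C_u^j=\min_y\Gamma_u^{j-1}(y)$. With $z=left(u)$ and $z'=right(u)$, and for any segment $S_{uv}$,
$$\Gamma_u(y)=\begin{cases}
Y_z(d_{uz})\oplus Y_{z'}(d_{uz'})&\text{if }y=u,\\
g_u(d_{uy})+\bigl(\Gamma_z(y)\oplus Y_{z'}(d_{yz'})\bigr)&\text{if }y\in T_z,\\
\bar Q_{uv}(d_{yv})\oplus\Gamma_{right(v)}(y)&\text{if }y\in T_{right(v)}.
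\end{cases}$$
We need at most two such steps per spine, so one value $\Gamma^i_u(y)$ takes polylogarithmic time.

It remains to minimize over $y$ for all $u$. Let $\delta_y$ be the distance from $y$ to the root, and let $\Pi^i_u=\{(\delta_y,\Gamma^i_u(y)):y\in T_u\}$. For a point set $\Pi$, write $\Pi+\varphi=\{(s,t+\varphi(s)):(s,t)\in\Pi\}$. If $\varphi$ is concave, the lower convex hull of $\Pi+\varphi$ depends only on the vertices of the lower hull of $\Pi$. By the last case above, $\Pi^i_u$ has the same lower hull as
$$\{(\delta_y,\Gamma_u^i(y)):y\in T_{uv}\}\ \cup\bigcup_{a+b=i}\bigl(\Pi^a_{right(v)}+\bar Q^b_{uv}(\,\cdot-\delta_v)\bigr).\tag{3}$$
We represent each $\Pi^i_u$ by a list of lower hulls whose union has the correct lower hull. Unions in (3) are taken by concatenating lists. For each spine we call the following procedure on the whole spine, with empty lists.

> **Procedure** Visit$(\langle u,v\rangle,\mathcal L)$, where $\mathcal L$ represents $\Pi^i_{right(v)}$ for all $i<j$
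>
> **If** $u=v$: apply (3) to $\langle u,u\rangle$ and $\mathcal L$, and let $C_u^j$ be the least ordinate in $\Pi_u^{j-1}$.
>
> **Otherwise:** apply (3) to $\langle\eta,v\rangle$ and $\mathcal L$, obtaining lists $\mathcal L'$ for the sets $\Pi^i_\eta$. Call Visit$(\langle\eta,v\rangle,\mathcal L)$ and Visit$(\langle u,\mu\rangle,\mathcal L')$.

**Running time.** If the lists have lengths $l_0,\dots,l_{j-1}$, then (3) replaces $l_i$ by $1+l_0+\dots+l_i$. Every list arises from $O(\log n)$ applications, so $l_i=O(\log^{i+1}n)$. The hull of the first set in (3) is built directly, in time $O(|T_{uv}|\,\mathrm{polylog}(n))$.

We store each hull in a balanced search tree whose nodes carry linear functions still to be added to their subtrees. Path copying preserves old versions. To add a concave function with $s$ pieces, split the hull at its breakpoints, add one linear function to each part, and join the parts along common tangents found by binary search [15]. This takes time $O(s\,\mathrm{polylog}(n))$. The least ordinate of a hull is also found by binary search.

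Each node of $\mathsf{SD}(T)$ is used in (3) at most twice per stage. The bounds on $\sum|T_{uv}|$ and on the numbers of pieces now give total time $O(n\,\mathrm{polylog}(n))$. This proves Lemma 6. ∎

**Theorem 6.** *For fixed $f\ge1$ and $k$, the $k$-median problem in $\mathcal G_f$, with arbitrary non-negative weights and lengths, can be solved in time $O(n^{f+1}\mathrm{polylog}(n))$.*

*Proof.* The graph has $O(n)$ edges. By exhaustive search, in time $O(n^{f+1})$, find a nonempty set $V_0$ of at most $f$ nodes such that $G-V_0$ is a forest.

For each nonempty set $F_0$ of at most $\min\{f,k\}$ nodes, let $\pi_x$ be the distance in $G$ from $x$ to $F_0$. Join the components of $G-V_0$ into a tree by edges longer than all $\pi_x$. Solve the problem with penalties in this tree, with $k-|F_0|$ facilities. (If this number is zero, every node pays $w_x\pi_x$.) Add $\sum_{x\in V_0}w_x\pi_x$, and return the least value over all $F_0$. The time bound follows from Lemma 6.

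Each value is at least the true cost of the facilities it uses, and hence at least $cost_k(G)$. Conversely, let $F$ be optimal. Let $F_0$ consist of one nearest facility for each node of $V_0$, choosing the node itself when it is in $F$. If a shortest path from $x$ to $F$ meets $V_0$ or ends in $F_0$, its length is $\pi_x$. Otherwise it lies in $G-V_0$ and ends in $F-F_0$. So the value for this $F_0$ is at most $cost_k(G)$. ∎
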